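# From Containment to Escape: Minimax Rotational Schedules on the Sphere

Claude

*Autonomous unpublished manuscript*

## Abstract

Which step-size schedule is best when nothing keeps the iterates in the region where the loss is convex? Graldi, Orvieto and Koloskova (2026) analyze SGD on scale-invariant losses that are geodesically convex on a spherical cap. Assuming that the iterates never leave the cap, they prove a last-iterate bound of order $T^{-1/2}$, whose minimizing schedule approaches linear decay. We determine the price of removing this assumption. Their bound-optimal schedule then fails to converge in the worst case, and no schedule recovers the rate $T^{-1/2}$, even with bounded stochastic gradients. With three or more moments, the minimax error has order $\sqrt{\log T/T}$. We find its leading constant and show that warmup-stable-decay (WSD) with a vanishing cooldown fraction attains it, while linear and cosine decay lose factors of $\sqrt{4/3}$ and $\sqrt{3/2}$. With $2\le p<3$ moments, the minimax error has order $T^{-(p-1)/(p+1)}$, which is $T^{-1/3}$ under a second-moment condition. When the gradient bound is large relative to the range of the loss, we again find the constant, and the unique optimal profile never decreases.

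## 1 Introduction

A scale-invariant loss is a function on the unit sphere, so training it amounts to rotating a vector. Graldi et al. (2026) use this view to design schedules. They prescribe the coefficients that multiply the stochastic spherical gradient, bound the loss of the last iterate, and minimize the bound. The minimizer approaches linear decay, in agreement with exact results for convex losses in Euclidean space (Zamani and Glineur, 2025; Grimmer and Shen, 2026; Condat and Richtárik, 2026).

On the sphere, however, convexity can only be local. Great circles are closed, so a loss that is convex along all of them is constant. Graldi et al. therefore require convexity on a cap and assume *containment*: almost surely, every iterate stays in that cap. Containment depends on the schedule being optimized. This leads to our question:

> *If the schedule itself must keep the iterates in the convex region, what error can it guarantee, and what shape should it have?*

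Local analyses of SGD give sufficient conditions for staying near a minimizer (Mertikopoulos et al., 2020; Fehrman et al., 2020). To our knowledge, they do not identify the best error or the best schedule at a finite horizon. App. A reviews these and other related results.

The answer comes from a competition between two sums. Progress depends on the sum of the coefficients, while the risk of escape depends on the sum of their squares or $p$-th powers. Decaying over the whole horizon increases the risk for a given amount of progress. Decay also damps the noise in the last iterate, but a short cooldown suffices for that purpose.

**Our Contributions.** We keep the iteration of Graldi et al. and study its worst-case error without containment.

- **Lower bounds for every schedule.** No deterministic schedule attains the rate $T^{-1/2}$. A coefficient sum of order $\sqrt T$, which their bound recommends, leaves an error bounded away from zero.
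- **Matching upper bounds.** We determine the minimax rate for every moment order $p\ge2$. It changes at $p=3$. The constants match for $p\ge3$, and also for $p<3$ under a condition on the range of the loss.
- **Minimax schedules.** The optimal profile is constant for $p\ge3$. For $p<3$, under the same condition, it is unique and nondecreasing, with a closed form when the start is near the minimizer.
- **A reversed schedule ordering.** For $p\ge3$, WSD has a smaller worst-case error than linear decay, which has a smaller one than cosine.

## 2 From Assumed Containment to Worst-Case Error

### 2.1 Rotational Schedules without Containment

Let $\mathbb S\subset\mathbb R^C$, $C\ge2$, be the unit sphere, with angular distance $d$ and spherical gradient $\nabla$. A function on $\mathbb S$ extends along rays to a scale-invariant loss. A *schedule* is a positive deterministic sequence $s=(s_1,\dots,s_T)$. It drives the iteration

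$$
x_{t+1}=\frac{x_t-s_tg_t}{\sqrt{1+s_t^2\|g_t\|^2}},\qquad \langle g_t,x_t\rangle=0,\tag{2.1}
$$

which turns by the angle $\arctan(s_t\|g_t\|)$. Write

$$
M=\sum_{t=1}^Ts_t,\qquad \omega_t=\frac{s_t}M,\qquad z_t=\sum_{j<t}\omega_j,\qquad 
C_T(\omega)=\omega_T+\sum_{k<T}\frac{\omega_k^2}{\sum_{t>k}\omega_t}.
$$

Fix $0<D<\theta\le\pi/2$, constants $G,H>0$, and $p\in[2,\infty]$. The *margin* is $\Delta=\theta-D$.

**Definition 2.1 (Admissible instance).** An instance consists of a loss $L\in C^1(\mathbb S)$, points $x^\star,x_1$, and a tangent oracle such that:

1. $0=L(x^\star)\le L\le H$ and $\|\nabla L\|\le G$ on $\mathbb S$;
2. $L$ is geodesically convex on $\mathcal C=\{x:d(x,x^\star)<\theta\}$, and $d(x_1,x^\star)\le D$;
3. given the history $\mathcal F_t$, we have $\mathbb E[g_t\mid\mathcal F_t]=\nabla L(x_t)$ and $\mathbb E[\|g_t\|^p\mid\mathcal F_t]\le G^p$. For $p=\infty$, the last condition means $\|g_t\|\le G$.

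The worst-case and minimax errors after $T$ updates are

$$
\mathcal E_T(s)=\sup_{\text{instances}}\mathbb E\,L(x_{T+1}),\qquad 
\mathcal E_T^\star=\inf_s\mathcal E_T(s).
$$

The condition $L\le H$ is automatic when $H=\pi G$. As in Graldi et al., the oracle may depend on time and history. Every admissible instance meets all their assumptions except possibly containment.

All limits are taken as $T\to\infty$, with $D,\theta,G,H,p$ fixed. A sequence of schedules is *asymptotically minimax* if $\mathcal E_T(s)\sim\mathcal E_T^\star$. It has *profile* $w$ if $\sum_t|\omega_t-w(t/T)/T|\to0$.

### 2.2 The Bound-Optimal Schedule Does Not Converge

Under containment, Theorem 2.3 of Graldi et al. gives

$$
\mathbb E\,L(x_T)\le\frac{D^2}{2M}+\frac{1+\theta}2G^2M\,C_T(\omega).\tag{2.2}
$$

They show that $\min_\omega C_T(\omega)\sim4/T$, so the minimizer of (2.2) has $M\asymp\sqrt T$.

**Proposition 2.2 (Failure at the classical amplitude).** *For every $p\in[2,\infty]$, if $\liminf M/\sqrt T>0$, then $\liminf\mathcal E_T(s)>0$.*

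*Proof sketch.* Take a loss that is flat on the cap and has a higher plateau outside it. Symmetric bounded noise produces a random walk whose variance does not vanish, so it reaches the plateau with probability bounded away from zero. The full argument is in App. C.2. ∎

> **Takeaway.** Containment cannot be dropped from (2.2), even with bounded stochastic gradients. Convergence requires $M=o(\sqrt T)$.

## 3 The Minimax Rotational Schedule

An iterate can leave the cap through many small steps or through one large step. The moment order determines which route limits the schedule.

### 3.1 Three or More Moments: The Optimal Profile Is Constant

**Theorem 3.1 (Minimax error with light tails).** *Let $3\le p\le\infty$.*

*(i) The minimax error satisfies*

$$
\mathcal E_T^\star\sim\frac{GD^2}{4\Delta}\sqrt{\frac{\log T}T}.
$$

*(ii) If $\max_t\omega_t=O(1/T)$ and $C_T(\omega)=o(\log T/T)$, then*

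$$
\inf_{M>0}\mathcal E_T(M\omega)\sim\Big(T\sum_t\omega_t^2\Big)^{1/2}\mathcal E_T^\star.
$$

*(iii) Every asymptotically minimax sequence has profile $w\equiv1$.*

*Proof sketch.* Inside the cap, the iterates follow gradient flow, whose worst-case error at time $M$ is $D^2/(4M)$. The worst-case probability of escape through small steps has exponent $-\Delta^2/(2G^2\sum_ts_t^2)$. Keeping it below the optimization error forces $G^2\sum_ts_t^2\le(1+o(1))\Delta^2/\log T$. Equal coefficients maximize $M$ under this constraint. See App. D.1 for the proof. ∎

**Remark (Smooth losses).** In dimension $C\ge T+2$, the theorem holds with the same constant if $\nabla L$ must also be $\beta$-Lipschitz, for any fixed $\beta>0$. App. D.3 gives the construction.

### 3.2 Fewer than Three Moments: The Optimal Profile Warms Up

Let $2\le p<3$ and $\alpha=(p-1)/(p+1)$. For $0\le u\le D/2$, define

$$
\Psi_T(s,u)=\frac{u(D-u)}M+H\sum_{t=1}^T\big[Gs_t\cot(\Delta+uz_t)\big]^p.\tag{3.1}
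$$

To interpret this cost, consider a loss with radial slope $u/M$. The iterate travels a distance $u$ toward the minimizer, and the first term is its final loss. At step $t$ it lies at distance $\Delta+uz_t$ from the boundary. The $t$-th summand is the largest probability of crossing that distance in one update.

**Theorem 3.2 (Exact schedule cost with heavy tails).** *Let $2\le p<3$.*

*(i) If $H\le G\Delta$ and $\mathcal E_T(s)\to0$, then $\mathcal E_T(s)\ge(1-o(1))\max_u\Psi_T(s,u)$.*

*(ii) For any $H$, if $M\asymp T^\alpha$, $\max_t\omega_t=O(1/T)$ and $C_T(\omega)=O(\log T/T)$, then $\mathcal E_T(s)\le(1+o(1))\max_u\Psi_T(s,u)$.*

*Proof sketch.* The lower bound realizes the example above. For the upper bound, the ratio of loss to distance is nonincreasing along gradient flow. One number $u$ therefore controls both the final loss and the distance to the boundary at all times. Escapes that are not essentially a single jump have negligible probability. Apps. B.4 and C.3 contain the proofs. ∎

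To minimize this cost, we allow $u$ to be random. For a probability measure $\nu$ on $[0,D/2]$ and $m>0$, set

$$
c_\nu(z)=\Big(\int\cot^p(\Delta+uz)\,d\nu(u)\Big)^{1/p},\qquad I_\nu=\int_0^1c_\nu(z)\,dz,
$$

$$
\Phi(m,\nu)=\frac1m\int u(D-u)\,d\nu(u)+H(GmI_\nu)^p,\qquad 
\kappa=\min_{m>0}\max_\nu\Phi(m,\nu).
$$

Let $m_\star$ attain the minimum, and let $\nu_\star$ maximize $\Phi(m_\star,\cdot)$. Abbreviate $c_\star=c_{\nu_\star}$ and $I_\star=I_{\nu_\star}$. For a training fraction $\tau\in[0,1]$, define $Z(\tau)$ and $w^\star(\tau)$ by

$$
\int_0^{Z(\tau)}c_\star(z)\,dz=\tau I_\star,\qquad 
w^\star(\tau)=Z'(\tau)=\frac{I_\star}{c_\star(Z(\tau))}.\tag{3.2}
$$

Since $c_\star$ is nonincreasing, $w^\star$ is nondecreasing.

**Theorem 3.3 (Minimax error and uniqueness).** *Let $2\le p<3$. Then $\mathcal E_T^\star\asymp T^{-(p-1)/(p+1)}$. If $H\le G\Delta$, then $\mathcal E_T^\star\sim\kappa T^{-\alpha}$, the schedule*

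$$
s_t=m_\star T^\alpha\big[Z(t/T)-Z((t-1)/T)\big]\tag{3.3}
$$

*is asymptotically minimax, and every asymptotically minimax sequence has profile $w^\star$.*

*Proof sketch.* After averaging (3.1) over $\nu$, Jensen's inequality shows that the escape risk should be equal at every step. This gives (3.2). Optimality of $\nu_\star$ shows that no value of $u$ makes the resulting schedule cost more. See App. D.2 for the proof. ∎

**Corollary 3.4 (Closed form).** *Suppose $2\le p<3$, $H\le G\Delta$ and $D\le\frac14\sin2\theta$. Let*

$$
\Lambda(u)=\log\frac{\sin(\Delta+u)}{\sin\Delta},\qquad J(u)=(D-u)\Lambda(u),
$$

*and let $u_\star$ maximize $J$ on $[0,D/2]$. Then*

$$
\kappa=(p+1)H^{\frac1{p+1}}\Big(\frac{GJ(u_\star)}p\Big)^{\frac p{p+1}},\qquad
w^\star(\tau)\propto\big(e^{-2\Lambda(u_\star)\tau}-\sin^2\Delta\big)^{-1/2}.
$$

The proof is in App. D.2. This profile is strictly increasing and does not depend on $p$. For small caps it is approximately an exponential warmup. At $p=2$, the minimax error is asymptotic to $3\big(HG^2J(u_\star)^2/(4T)\big)^{1/3}$.

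> **Takeaway.** With only a second moment, the best rate is $T^{-1/3}$. Large coefficients are safest late in training, when the iterate has moved away from the boundary.

## 4 Standard Schedules without Containment

We now apply Theorem 3.1 to the decaying shapes compared by Graldi et al. Following their theoretical comparison, WSD denotes a constant phase followed by a linear cooldown over the final fraction $c$ of training.

**Corollary 4.1 (Schedule ordering).** *For $p\ge3$, the tuned worst-case errors have the following limits.*

| Shape | $\lim\ \inf_M\mathcal E_T(M\omega)/\mathcal E_T^\star$ |
|---|---|
| WSD with $c=1/\log T$ | $1$ |
| WSD with fixed $c\in(0,1)$ | $\sqrt{1-2c/3}\,/(1-c/2)$, about $1.034$ at $c=0.2$ |
| Linear decay | $\sqrt{4/3}\approx1.155$ |
| Cosine | $\sqrt{3/2}\approx1.225$ |

*Proof.* All four shapes have $\max_t\omega_t=O(1/T)$. Count steps backward by $j=T+1-t$. For WSD, the corresponding term of $C_T$ is $O\big(\min\{j/(cT),1\}/(jT)\big)$, so $C_T=O((1+\log(1/c))/T)$. Linear decay is the case $c=1$. For cosine, the term is $O(j/T^3)$, so $C_T=O(1/T)$. Theorem 3.1(ii) applies, and $T\sum_t\omega_t^2$ converges to the integral of the squared profile. ∎

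These are worst-case statements. Graldi et al. observe containment in their Hyperball pretraining runs, and linear decay beats WSD there. Our results show that this ordering does not follow from convexity on a cap and a moment bound alone.

> **Takeaway.** Once escape is counted, light-tailed noise favors a long stable phase and a short cooldown. The reversal between WSD and cosine occurs here without any norm growth.

## 5 Conclusion

Without containment, the best last-iterate rate of a rotational schedule is $\sqrt{\log T/T}$ for $p\ge3$ and $T^{-(p-1)/(p+1)}$ for $2\le p<3$. In every case where we determine the optimal profile, it is nondecreasing. Two constants remain undetermined: the minimax constant for $p<3$ when $H>G\Delta$, and the constant of an exactly flat schedule with no cooldown for $p\ge3$. Our results are asymptotic and concern prescribed coefficients in (2.1). They do not restrict methods that know the cap and project onto it.

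## A Related Work

**Schedules under convexity.** The closest work is Graldi et al. (2026), from which we take the model and the one-step inequality (B.1). Their bound combines the distance comparison of Zhang and Sra (2016) with the tail-averaging argument of Defazio et al. (2023) and Schaipp et al. (2025). We reuse that argument in Proposition B.3.

For globally convex Euclidean problems, linear decay is optimal or asymptotically optimal in the subgradient setting (Zamani and Glineur, 2025) and the stochastic proximal setting (Condat and Richtárik, 2026). The exact optimum in the smooth stochastic setting is close to it (Grimmer and Shen, 2026). Constant steps also lose a logarithmic factor in those settings, but decay removes it. No schedule removes the logarithm in Theorem 3.1.

**Local convergence and escape.** Mertikopoulos et al. (2020) and Fehrman et al. (2020) control the probability of leaving a neighborhood of the minimizers. Escape through small steps is described by large deviations (Azizian et al., 2024), and heavy-tailed escape by large jumps (Imkeller and Pavlyukevich, 2006; Wang et al., 2022). Both mechanisms are known. Our contribution is to determine their worst-case cost over a finite horizon and to optimize it over all schedules.

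**Other tools.** Comparison with gradient flow is the ODE method (Ljung, 1977). The constant $1/4$ and the example in Lemma C.1 are spherical versions of the Huber example of Drori and Teboulle (2014). Lemma B.4 uses the truncation method of Fuk and Nagaev (1971), and Lemma C.3 uses Cramér's change of measure. App. D.3 adapts the orthogonal-noise construction of Drori and Shamir (2020).

## B Proofs of the Upper Bounds

Throughout the appendices, $r(x)=d(x,x^\star)$, $r_t=r(x_t)$ and $V_k=\sum_t(Gs_t)^k$. We fix $0<\xi<\min\{D,\Delta\}/8$ and send it to zero after $T\to\infty$. Constants $K$ and implied constants may depend on $\xi$ and the fixed parameters, but not on the instance or dimension. Constants in $O(\xi)$ do not depend on $\xi$.

Let $\operatorname{Log}_xy$ be the tangent vector at $x$ that points toward $y$ and has length $d(x,y)$. Convexity gives $\langle\nabla L(x),\operatorname{Log}_xy\rangle\le L(y)-L(x)$ on $\mathcal C$.

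We use one lemma of Graldi et al. (2026, App. B.3). For $x,y\in\mathcal C$, any tangent $g$ and any $s>0$, the result $x^+$ of the update (2.1) satisfies

$$
d(x^+,y)^2\le d(x,y)^2+2s\langle g,\operatorname{Log}_xy\rangle+3s^2\|g\|^2.\tag{B.1}
$$

Their constant is $1+\theta\le3$, and $x^+$ need not lie in $\mathcal C$.

**Proof outline.**

1. We couple the iterates with a process that stays in the cap (App. B.1).
2. We compare that process with gradient flow (App. B.2).
3. We bound the probability that the coupling fails (Apps. B.3 and B.4).

### B.1 A Contained Comparison Process

Let $\rho=\theta-\xi$ and $\mathcal B=\{x:r(x)\le\rho\}$. The map $\Pi$ fixes $\mathcal B$ and moves an outside point along the shortest arc toward $x^\star$ until it reaches $\mathcal B$. One update from $\mathcal B$ cannot reach $-x^\star$, so $\Pi x^+$ is well defined.

**Lemma B.1 (Projected one-step inequality).** *For $x,y\in\mathcal B$, inequality (B.1) holds with $\Pi x^+$ in place of $x^+$ and $K$ in place of $3$.*

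*Proof.* Suppose first that $\rho<r(x^+)\le\pi-\rho$. On the arc from $x^\star$ to $x^+$, the point at radius $r$ has inner product

$$
\cos r(y)\cos r+b\sin r(y)\sin r
$$

with $y$, for a fixed $b\in[-1,1]$. On $[\rho,\pi-\rho]$, its derivative in $r$ is at most $-\cos\rho\sin\rho+\sin\rho\cos\rho=0$. Thus $d(\Pi x^+,y)\le d(x^+,y)$.

If $r(x^+)>\pi-\rho$, then $s\|g\|\ge\pi-2\rho\ge2\xi$. Both $d(\Pi x^+,y)^2\le\pi^2$ and $2s|\langle g,\operatorname{Log}_xy\rangle|\le2\pi s\|g\|$ are then bounded by constant multiples of $s^2\|g\|^2$. ∎

Let $N$ be the first index with $x_N\notin\mathcal B$. Starting from $\bar x_1=x_1$, define $\bar x_{t+1}$ by applying (2.1) and then $\Pi$. Use the vector $g_t$ when $t<N$ and the exact gradient $\nabla L(\bar x_t)$ otherwise. This oracle is unbiased with second moment at most $G^2$, and $\bar x_t=x_t$ for $t<N$. Hence

$$
\mathbb EL(x_{T+1})\le\mathbb EL(\bar x_{T+1})+H\,\mathbb P(N\le T+1).\tag{B.2}
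$$

For any $\mathcal F_t$-measurable $y\in\mathcal B$, Lemma B.1 and convexity give

$$
\mathbb E\,d(\bar x_{t+1},y)^2\le\mathbb E\,d(\bar x_t,y)^2-2s_t\mathbb E[L(\bar x_t)-L(y)]+KG^2s_t^2.\tag{B.3}
$$

Taking $y=\bar x_t$ and using the Lipschitz bound on $L$ also gives

$$
\mathbb E|L(\bar x_{t+1})-L(\bar x_t)|\le KG^2s_t.\tag{B.4}
$$

### B.2 Comparison with Gradient Flow

Let $y(\mu)$ solve $y'=-\nabla L(y)$ with $y(0)=x_1$. A global solution exists because $\nabla L$ is continuous and $\mathbb S$ is compact. For $x,y(\mu)\in\mathcal C$,

$$
\frac{d}{d\mu}d(x,y(\mu))^2=2\langle\nabla L(y),\operatorname{Log}_yx\rangle\le2[L(x)-L(y(\mu))].\tag{B.5}
$$

With $x=x^\star$, this shows that $r(y(\mu))$ is nonincreasing. The flow therefore stays in $\mathcal B$.

**Lemma B.2 (One parameter controls loss and distance).** *For every $\bar\mu>0$, there is $u\in[0,D/2]$ such that*

$$
L(y(\bar\mu))\le\frac{u(D-u)}{\bar\mu},\qquad 
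r(y(\mu))\le D-u\min\{\mu/\bar\mu,1\}\quad(\mu\ge0).
$$

*Proof.* Write $\ell(\mu)=L(y(\mu))$ and $r(\mu)=r(y(\mu))$. If $r(\bar\mu)=0$, take $u=0$. Otherwise, (B.5) gives $\ell/r\le-r'\le\|\nabla L\|$ on $[0,\bar\mu]$. Since $\ell'=-\|\nabla L\|^2\le-(r')^2$,

$$
\Big(\frac\ell r\Big)'\le\frac{-r'}r\Big(\frac\ell r+r'\Big)\le0.
$$

Set $v=\ell(\bar\mu)/r(\bar\mu)$. Then $-r'\ge v$ on $[0,\bar\mu]$, so $r(\mu)\le D-v\mu$ there, and $\ell(\bar\mu)\le v(D-v\bar\mu)$. Both claims hold with $u=v\bar\mu$. If this exceeds $D/2$, replacing it by $D/2$ only weakens them. ∎

**Proposition B.3 (Error of the comparison process).** *Let $\Gamma=G^2M^2C_T(\omega)$ and suppose $\max_t\omega_t\le\xi$. For each instance, there is $u\in[0,D/2]$ such that*

$$
\mathbb EL(\bar x_{T+1})\le\frac{u(D-u)}{(1-2\xi)M}+\frac{K\Gamma}M,\tag{B.6}
$$

$$
\mathbb P\big(r(\bar x_t)>D-uz_t+\xi\big)\le K\Gamma\qquad(t\le T).\tag{B.7}
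$$

*Proof.* *Step 1: track the flow.* Put $y_t=y(Mz_t)$ and $e_t=\mathbb E\,d(\bar x_t,y_t)^2$. The loss decreases at rate at most $G^2$ along the flow. Integrating (B.5) therefore gives

$$
d(\bar x_{t+1},y_{t+1})^2\le d(\bar x_{t+1},y_t)^2+2s_t[L(\bar x_{t+1})-L(y_t)+G^2s_t].
$$

Take expectations and add (B.3) with $y=y_t$. The terms $L(y_t)$ cancel, and (B.4) yields $e_{t+1}\le e_t+KG^2s_t^2$. Since $e_1=0$ and $\sum_t\omega_t^2\le C_T$, we have $e_t\le KV_2\le K\Gamma$.

*Step 2: choose $u$.* Let $k$ be the last index with $z_k\le1-\xi$, so that $z_k\ge1-2\xi$. Lemma B.2 with $\bar\mu=Mz_k$ gives

$$
L(y_k)\le\frac{u(D-u)}{(1-2\xi)M},\qquad r(y_t)\le D-uz_t.
$$

Markov's inequality and Step 1 prove (B.7).

*Step 3: pass to the last iterate.* Define

$$
b_t=\mathbb EL(\bar x_t),\qquad S_j=\sum_{t\ge j}s_t,\qquad U_j=\sum_{t\ge j}s_t^2,\qquad A_j=\frac1{S_j}\sum_{t\ge j}s_tb_t,
$$

where the sums end at $T$. Sum (B.3) over $t\ge k$ with $y=y_k$, and over $t\ge j$ with $y=\bar x_j$. This gives

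$$
A_k\le L(y_k)+\frac{e_k+KG^2U_k}{2S_k},\qquad A_j-b_j\le\frac{KG^2U_j}{2S_j}.
$$

Consequently,

$$
A_{j+1}-A_j=\frac{s_j}{S_{j+1}}(A_j-b_j)\le\frac{KG^2U_j}2\Big(\frac1{S_{j+1}}-\frac1{S_j}\Big).
$$

Summation by parts gives

$$
\frac{U_k}{S_k}+\sum_{j=k}^{T-1}U_j\Big(\frac1{S_{j+1}}-\frac1{S_j}\Big)
=s_T+\sum_{j=k}^{T-1}\frac{s_j^2}{S_{j+1}}\le MC_T.
$$

Since $A_T=b_T$ and $S_k\ge\xi M$, we obtain $b_T\le L(y_k)+K\Gamma/M$. By (B.4), the final update adds at most $KG^2s_T\le K\Gamma/M$. This proves (B.6). ∎

### B.3 The Probability of Moving Outward

**Lemma B.4 (Exit bound).** *Let $\bar p=\min\{p,3\}$. Let $a\ge0$ and $h>0$ satisfy $a+h+\xi<\theta$, and let $\sigma$ be a stopping time. On $\{\sigma\le T+1,\ r_\sigma\le a\}$, the conditional probability that a later iterate exceeds radius $a+h+\xi$ is at most*

$$
\frac{V_{\bar p}}{b^{\bar p}}+\exp\Big(-\lambda h+\frac{3\lambda V_2}{2\xi}+\frac{\lambda^2V_2}2+\lambda^{\bar p}e^{\lambda b}V_{\bar p}\Big)\tag{B.8}
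$$

*for all $b,\lambda>0$.*

*Proof.* Let $\sigma'$ be the first such later index. Put $R_t=(r_t^2+\xi^2)^{1/2}$ and $X_t=(R_{t+1}-R_t)\mathbf 1\{\sigma\le t<\sigma'\}$. Then $|X_t|\le s_t\|g_t\|$.

We have $R_{t+1}-R_t\le(r_{t+1}^2-r_t^2)/(2R_t)$. Inequality (B.1) with $y=x^\star$ and convexity therefore give

$$
\mathbb E[X_t\mid\mathcal F_t]\le\frac{3(Gs_t)^2}{2\xi}.
$$

For real $x$ and $2\le\bar p\le3$, Taylor's formula gives $e^x\le1+x+x^2/2+x_+^{\bar p}e^{x_+}$. With $\bar X_t=\min\{X_t,b\}$, it follows that

$$
\mathbb E[e^{\lambda\bar X_t}\mid\mathcal F_t]\le
\exp\Big[\Big(\frac{3\lambda}{2\xi}+\frac{\lambda^2}2\Big)(Gs_t)^2+\lambda^{\bar p}e^{\lambda b}(Gs_t)^{\bar p}\Big].
$$

Since $R_\sigma\le a+\xi$, an exit implies $\sum_tX_t\ge h$. In that case, either some $X_t>b$ or $\sum_t\bar X_t\ge h$. Markov's inequality bounds these two probabilities by the two terms of (B.8). ∎

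### B.4 Proof of Theorem 3.2(ii)

We have $\alpha<1/2$ and $\alpha(p+1)=p-1$. The hypotheses thus give

$$
V_p\asymp T^{-\alpha},\qquad V_2\asymp T^{2\alpha-1},\qquad\Gamma\to0.
$$

With $h=\xi$, $\lambda=(\log T)/\xi$ and $b=\alpha\xi/2$, the bound (B.8) is $O(T^{-\alpha})$.

Let $\sigma$ be the first index with $r_\sigma>D+2\xi$. Then $\sigma\le N$. Apply Lemma B.4 first at time $1$ with $a=D$, and then at time $\sigma$ with $a=\theta-3\xi$. This gives

$$
\mathbb P(N\le T+1,\ r_\sigma\le\theta-3\xi)=O(T^{-2\alpha}).
$$

If instead $r_\sigma>\theta-3\xi$, the update $t=\sigma-1$ turns by at least $\theta-3\xi-r_t$. By conditional Markov inequalities, the probability of this case is at most

$$
\sum_t(Gs_t)^p\,\mathbb E\big[\mathbf 1\{t<\sigma\}\cot^p(\theta-3\xi-r_t)\big].
$$

On $\{t<\sigma\}$, we have $x_t=\bar x_t$, and the cotangent is at most $\cot(\Delta-5\xi)$. By (B.7), it is at most $\cot(\Delta+uz_t-4\xi)$ outside an event of probability $K\Gamma$. Therefore

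$$
\mathbb P(N\le T+1)\le\sum_t\big[Gs_t\cot(\Delta+uz_t-4\xi)\big]^p+o(T^{-\alpha}).
$$

The arguments $\Delta+uz_t$ lie in the compact interval $[\Delta,\theta-D/2]\subset(0,\pi/2)$, so the shift by $4\xi$ costs a factor $1+O(\xi)$. Combining this estimate with (B.2) and (B.6), for the same $u$, gives

$$
\mathbb EL(x_{T+1})\le(1+O(\xi))\Psi_T(s,u)+o(T^{-\alpha}),
$$

uniformly over instances. Since $\max_u\Psi_T\ge D^2/(4M)\asymp T^{-\alpha}$, the claim follows as $\xi\to0$. ∎

## C Constructions for the Lower Bounds

All instances in this appendix start at $r_1=D$ and have the form

$$
L(x)=\int_0^{r(x)}f(a)\,da.
$$

Here $f:[0,\pi]\to[0,G]$ is continuous, nondecreasing on $[0,\theta]$, and zero at $0$ and on $[\theta+\xi,\pi]$, with $\int f\le H$. Such a loss is $C^1$. It is geodesically convex on $\mathcal C$, because $r$ is convex on the open hemisphere and $L$ is a convex nondecreasing function of $r$ on $[0,\theta]$.

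We call $\{r\ge\theta+\xi\}$ the *plateau* and set $A=\tan(\theta-D/4)$. All asymptotic statements below also hold along subsequences.

### C.1 Slow Descent

Let $f_0(a)=\min\{a/\xi,1\}$ on $[0,\theta]$. Let it decrease linearly to zero on $[\theta,\theta+\xi]$ and vanish afterward.

**Lemma C.1 (Cost of a small coefficient sum).** *If $\mathcal E_T(s)\to0$, then $M\to\infty$ and $\mathcal E_T(s)\ge(1-o(1))D^2/(4M)$.*

*Proof.* For a small constant $v_0>0$, the choice $f=vf_0$ is admissible whenever $v\le v_0$. Take $v=\min\{v_0,D/(2M)\}$ and use exact gradients. The total rotation is at most $vM\le D/2$, so the final loss is at least $v(D/2-\xi)$. Both claims follow, since $\xi$ is arbitrary. ∎

### C.2 Escape through Many Small Steps

**Lemma C.2 (Embedding a random walk).** *Let $0\le\phi_t\le\arctan(Gs_t)$, and let $\epsilon_t$ be independent uniform signs. For every $p$,*

$$
\mathcal E_T(s)\ge\min\{H,G\xi/2\}\;\mathbb P\Big(\sum_t\epsilon_t\phi_t\ge\Delta+\xi\Big).
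$$

*Proof.* On the great circle through $x^\star$ and $x_1$, start at signed angle $D$ and add $\epsilon_t\phi_t$ at step $t$. Stop on reaching the plateau. A step is shorter than $\pi/2$, so it cannot jump across the plateau. The walk therefore stops whenever $\sum_t\epsilon_t\phi_t\ge\Delta+\xi$.

Only finitely many radii are reachable. Choose $f$ supported in $[\theta,\theta+\xi]$, vanishing at all these radii, with integral $\min\{H,G\xi/2\}$. Then $\nabla L=0$ at every reachable point.

Before stopping, let the oracle return a uniformly signed tangent to the circle of length $\tan\phi_t/s_t\le G$. Afterward, let it return zero. This oracle is unbiased and generates the walk. ∎

**Lemma C.3 (The budget for squared rotation).** *Set $\phi_t=\min\{\arctan(Gs_t),T^{-1/8}\}$. If $\mathcal E_T(s)\to0$, then*

$$
\sum_t\phi_t^2\to0,\qquad \sum_t|Gs_t-\phi_t|=O(T^{1/4}).\tag{C.1}
$$

*If $\mathcal E_T(s)\le T^{-1/2+o(1)}$, then also*

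$$
\sum_t\phi_t^2\le(1+o(1))\frac{\Delta^2}{\log T}.\tag{C.2}
$$

*Proof.* *Step 1: exclude very large coefficients.* If some $Gs_t\ge A$, apply Lemma C.2 with angle $\Delta+\xi$ at that step and zero elsewhere. The escape probability is $1/2$. Hence $\max_tGs_t<A$ for large $T$.

*Step 2: prove (C.1).* Suppose $\sum_t\phi_t^2\ge c>0$ along a subsequence. Scale the angles down so that equality holds. Their maximum tends to zero, so the signed sum converges in law to $\mathcal N(0,c)$. Lemma C.2 then contradicts $\mathcal E_T\to0$.

Thus $\sum_t\phi_t^2\to0$. For large $T$, at most $T^{1/4}$ angles equal $T^{-1/8}$, and each contributes at most $A$ to the second sum in (C.1). Every other angle contributes $\tan\phi_t-\phi_t\le\phi_t^2$.

*Step 3: prove (C.2).* Let $v=(\Delta+3\xi)^2/\log T$, and suppose $\sum_t\phi_t^2\ge v$ along a subsequence. Scale down to equality. Put $S=\sum_t\epsilon_t\phi_t$ and $\lambda=(\Delta+2\xi)/v$. Then $\lambda\max_t\phi_t\to0$.

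Consider the measure with density $e^{\lambda S}/\prod_t\cosh(\lambda\phi_t)$. Under it, the signs remain independent. The sum $S$ has mean

$$
\sum_t\phi_t\tanh(\lambda\phi_t)=\Delta+2\xi+o(1)
$$

and variance at most $v\to0$. With tilted probability at least $1/2$, it therefore lies within $o(1)$ of $\Delta+2\xi$. Also, $\sum_t\log\cosh(\lambda\phi_t)\sim\lambda^2v/2$. Undoing the change of measure gives

$$
\mathbb P(S\ge\Delta+\xi)\ge\exp\Big(-(1+o(1))\frac{(\Delta+2\xi)^2}{2v}\Big)\ge T^{-1/2+c'}
$$

for a constant $c'>0$. By Lemma C.2, this contradicts the assumed error bound. Since $\xi$ is arbitrary, (C.2) follows. ∎

*Proof of Proposition 2.2.* If $\mathcal E_T\to0$ along a subsequence, then (C.1) and Cauchy–Schwarz give

$$
GM\le\Big(T\sum_t\phi_t^2\Big)^{1/2}+O(T^{1/4})=o(\sqrt T)
$$

along it, contrary to the hypothesis. ∎

### C.3 Escape through One Large Step: Proof of Theorem 3.2(i)

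*Step 1: choose the loss.* Since $H\le G\Delta$, there is a continuous function $f_1$ with the following properties. It vanishes outside $[D,\theta+\xi]$, is nondecreasing on $[0,\theta]$, and satisfies

$$
0\le f_1\le(1-\xi/2)G,\qquad\int f_1=(1-\xi)H.
$$

Given $u\in[0,D/2]$, set $v=u/M$ and $f=vf_0+f_1$. By Lemma C.1, $v\to0$ uniformly in $u$, so this loss is admissible for large $T$. Its radial slope on $[\xi,D]$ is $v$, and its plateau has height at least $(1-\xi)H$.

*Step 2: choose the oracle.* Fix a sufficiently small constant $Q_0\in(0,\xi]$. Define

$$
B_t=\frac{\tan(\Delta+uz_t+2\xi)}{s_t},\qquad q_t=\gamma\Big(\frac G{B_t}\Big)^p,\qquad v_t=\frac{v+q_tB_t}{1-q_t},
$$

where $\gamma$ is the largest number in $(0,1-\xi]$ for which $Q:=\sum_tq_t\le Q_0$.

Let $n_t$ be the outward radial unit tangent at $x_t$. Until the first jump, the oracle returns $-B_tn_t$ with probability $q_t$, which we call a jump, and $v_tn_t$ otherwise. After a jump it returns zero.

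Before a jump, the mean is $vn_t$. Moreover, $q_tB_t\le Gq_t^{1-1/p}\le G\sqrt{Q_0}$. For small $Q_0$ and large $T$, this gives $v_t\le\xi G$. The conditional $p$-th moment is then at most $(1-\xi)G^p+\xi^pG^p\le G^p$.

*Step 3: locate the iterates.* Since $s_tB_t\le A$, the inward rotation before step $t$ is at most

$$
\sum_{j<t}s_jv_j\le\frac{uz_t+AQ_0}{1-Q_0}\le uz_t+\xi,
$$

again for small $Q_0$. Thus, before a jump, $r_t\in[D-uz_t-\xi,D]\subset[\xi,D]$, where the gradient is $vn_t$. A jump increases the radius by $\Delta+uz_t+2\xi$, so it lands in $[\theta+\xi,\pi)$, where the gradient is zero. The oracle is therefore unbiased throughout.

*Step 4: evaluate the error.* With probability at least $1-Q$, no jump occurs, and the final loss is at least $v(D-u-2\xi)$. A jump occurs with probability at least $1-e^{-Q}\ge(1-\xi)Q$. Hence

$$
\mathcal E_T(s)\ge(1-\xi)\frac{u(D-u-2\xi)}M+(1-\xi)^2HQ.
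$$

Because $\mathcal E_T\to0$, for large $T$ we must have $Q<Q_0$ for every $u$. This forces $\gamma=1-\xi$. Substituting $q_t$ gives $\mathcal E_T(s)\ge(1-O(\xi))\Psi_T(s,u)$, uniformly in $u$. ∎

## D Proofs for the Minimax Schedules

### D.1 Proof of Theorem 3.1

*Step 1: upper bound.* Take $\omega$ as in (ii). Set $h=\Delta-2\xi$, and choose $M$ so that $V_2=h^2/\log T$:

$$
M=\frac{h}{G\|\omega\|_2\sqrt{\log T}}.
$$

Since $\|\omega\|_2^2\ge1/T$, we have $\Gamma\le h^2TC_T/\log T\to0$ and $V_3\le V_2\max_tGs_t=O(T^{-1/2})$.

Apply Lemma B.4 at time $1$ with $a=D$, $\lambda=(\log T)/h$ and $b=h/4$. The exponent in (B.8) is $-\frac12\log T+O(1)$. Thus $\mathbb P(N\le T+1)=O(T^{-1/2})=o(1/M)$.

Equations (B.2) and (B.6) give $\mathcal E_T(M\omega)\le(1+o(1))D^2/(4(1-2\xi)M)$. Letting $\xi\to0$,

$$
\inf_M\mathcal E_T(M\omega)\le(1+o(1))\frac{GD^2}{4\Delta}\|\omega\|_2\sqrt{\log T}.\tag{D.1}
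$$

WSD with $c=1/\log T$ satisfies the conditions of (ii), by the estimate of $C_T$ in Sec. 4, and has $T\|\omega\|_2^2\to1$. This proves the upper bound in (i).

*Step 2: lower bound.* Consider any sequence with $\mathcal E_T(s)=O(\sqrt{\log T/T})$. Lemma C.3 gives

$$
GM=\sum_t\phi_t+O(T^{1/4})\le\Big(T\sum_t\phi_t^2\Big)^{1/2}+O(T^{1/4})\le(1+o(1))\Delta\sqrt{\frac T{\log T}}.\tag{D.2}
$$

Lemma C.1 now proves the lower bound in (i).

For (ii), choose amplitudes that attain the infimum up to a factor $1+o(1)$. By (D.1), inequality (D.2) applies, so $\max_tGs_t=O(T^{-1/2})$. Hence $\phi_t\sim Gs_t$ uniformly, and (C.2) gives $GM\|\omega\|_2\le(1+o(1))\Delta/\sqrt{\log T}$. Lemma C.1 then matches (D.1).

*Step 3: the profile.* For an asymptotically minimax sequence, Lemma C.1 and (i) force asymptotic equality throughout (D.2). The weights $\tilde\omega_t=\phi_t/\sum_j\phi_j$ therefore satisfy $T\|\tilde\omega\|_2^2\to1$. It follows that

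$$
\sum_t|\tilde\omega_t-1/T|\le\big(T\|\tilde\omega\|_2^2-1\big)^{1/2}\to0.
$$

By (C.1), $\sum_t|\omega_t-\tilde\omega_t|=O(T^{1/4}/M)\to0$, which proves (iii). ∎

### D.2 Proofs of Theorem 3.3 and Corollary 3.4

*Proof of Theorem 3.3.* *Step 1: existence.* The functions $c_\nu$ are continuous and lie between two positive constants independent of $\nu$. The map $\nu\mapsto\Phi(m,\nu)$ is weakly continuous on a compact set, so its maximum is attained. Each $\Phi(\cdot,\nu)$ is strictly convex, and hence so is their maximum. This maximum diverges as $m\to0$ and as $m\to\infty$. Thus $m_\star$ exists and is unique, and $\kappa>0$.

*Step 2: lower bound on the cost.* For any schedule, write $M=mT^\alpha$. Averaging (3.1) gives

$$
T^\alpha\int\Psi_T(s,u)\,d\nu=\frac1m\int u(D-u)\,d\nu+H(Gm)^p\,\frac1T\sum_t\big(T\omega_tc_\nu(z_t)\big)^p.\tag{D.3}
$$

The sum $\sum_t\omega_tc_\nu(z_t)$ is a left Riemann sum of a nonincreasing function, so it is at least $I_\nu$. By Jensen's inequality, (D.3) is at least $\Phi(m,\nu)$. Therefore

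$$
T^\alpha\max_u\Psi_T(s,u)\ge\max_\nu\Phi(m,\nu)\ge\kappa.\tag{D.4}
$$

*Step 3: attainment.* For the schedule (3.3), $\omega_t\asymp1/T$ and $C_T=O(\log T/T)$. Uniformly in $u$, the quantity $T^\alpha\Psi_T(s,u)$ converges to

$$
F(u)=\frac{u(D-u)}{m_\star}+H(Gm_\star)^p\int_0^1\big[Z'(\tau)\cot(\Delta+uZ(\tau))\big]^p\,d\tau.\tag{D.5}
$$

Substituting $z=Z(\tau)$ turns the integral into $I_\star^{p-1}\int_0^1c_\star(z)^{1-p}\cot^p(\Delta+uz)\,dz$. Direct differentiation then shows that

$$
\frac d{d\epsilon}\Big|_{\epsilon=0}\Phi\big(m_\star,(1-\epsilon)\nu_\star+\epsilon\delta_u\big)=F(u)-\kappa.
$$

This derivative is nonpositive because $\nu_\star$ is a maximizer. Hence $F\le\kappa$, and Theorem 3.2(ii) gives $\mathcal E_T(s)\le(\kappa+o(1))T^{-\alpha}$.

If $H\le G\Delta$, apply Theorem 3.2(i) and (D.4) to any asymptotically minimax sequence. This proves $\mathcal E_T^\star\sim\kappa T^{-\alpha}$. For larger $H$, the upper bound still holds, and the class contains the one with $H=G\Delta$. Thus $\mathcal E_T^\star\asymp T^{-\alpha}$ for every $H$.

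*Step 4: uniqueness.* Let $H\le G\Delta$, and take an asymptotically minimax sequence. Theorem 3.2(i) and (D.4) imply $M/T^\alpha\to m_\star$.

Put $\gamma_t=T\omega_tc_\star(z_t)/I_\star$. Its average is at least $1$. By (D.3) with $\nu=\nu_\star$, the average of $\gamma_t^p$ tends to $1$. Since $p\ge2$,

$$
\frac1T\sum_t(\gamma_t-1)^2\le\Big(\frac1T\sum_t\gamma_t^p\Big)^{2/p}-1\to0.
$$

In particular, $\sum_t\omega_t^2=O(1/T)$, so $\max_t\omega_t\to0$. The Riemann sums therefore converge, and uniformly in $t$,

$$
\frac1{I_\star}\int_0^{z_t}c_\star(z)\,dz=\frac1T\sum_{j<t}\gamma_j+o(1)=\frac tT+o(1).
$$

By (3.2), $z_t=Z(t/T)+o(1)$. Thus $T\omega_t=\gamma_t\,(w^\star(t/T)+o(1))$, which proves that the profile is $w^\star$. ∎

*Proof of Corollary 3.4.* *Step 1: a candidate.* The function $\Lambda$ is increasing and strictly concave, with $\Lambda(0)=0$. Hence $J$ is strictly concave, $J'(0)>0$ and $J'(D/2)<0$. Its maximizer $u_\star$ is interior.

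Write $a(u)=u(D-u)$ and $I(u)=I_{\delta_u}=\Lambda(u)/u$, so that $J=aI$. Let $m_0$ minimize $\Phi(\cdot,\delta_{u_\star})$. It satisfies $a(u_\star)/m_0=pH(Gm_0I(u_\star))^p$, and the minimum value $\kappa_0$ is the constant in the statement. In particular, $\kappa\ge\kappa_0$.

Define $Z$ and $F$ by (3.2) and (D.5), using the pair $(m_0,\delta_{u_\star})$. Then

$$
\sin(\Delta+u_\star Z(\tau))=e^{\Lambda(u_\star)\tau}\sin\Delta,\qquad Z'=I(u_\star)\tan(\Delta+u_\star Z).
$$

These formulas give the stated profile. Since $Z$ is convex with $Z(0)=0$ and $Z(1)=1$, we have $Z(\tau)\le\tau$. Moreover,

$$
\frac{pm_0}{a(u_\star)}F(u)=p\,\frac{a(u)}{a(u_\star)}+R(u),\qquad 
R(u)=\int_0^1\Big(\frac{\tan(\Delta+u_\star Z)}{\tan(\Delta+uZ)}\Big)^p d\tau.
$$

The substitution $z=Z(\tau)$ gives $R'(u_\star)=pI'(u_\star)/I(u_\star)$. Together with $J'(u_\star)=0$, this shows that $F'(u_\star)=0$.

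*Step 2: concavity of $F$.* For $x\in[\Delta,\theta]$, the assumption on $D$ gives $\sin x\cos x\ge\frac12\sin2\theta-D\ge D$. Consequently, $(\log\tan x)'\le1/D$, and the ratio of tangents in $R$ is at most $e^{1/2}$. Also,

$$
(\cot^px)''=p\cot^px\;\frac{p-1+2\cos^2x}{\sin^2x\cos^2x}\le\frac{4p}{D^2}\cot^px.
$$

It follows that

$$
R''(u)\le\frac{4pe^{3/2}}{D^2}\int_0^1\tau^2\,d\tau<\frac{6p}{D^2}.
$$

The second derivative of $p\,a(u)/a(u_\star)$ is at most $-8p/D^2$. Thus $F$ is concave, and $F\le F(u_\star)=\kappa_0$.

*Step 3: optimality.* By Jensen's inequality, every $\nu$ satisfies $\Phi(m_0,\nu)\le\int F\,d\nu\le\kappa_0$. Hence $\kappa=\kappa_0$ and $m_\star=m_0$, and we may take $\nu_\star=\delta_{u_\star}$. ∎

### D.3 Uniformly Smooth Losses

We prove the remark after Theorem 3.1. The upper bounds hold on any subclass. Lemma C.1 holds for $\beta$-Lipschitz gradients after decreasing $v_0$. The one-step walk in Step 1 of Lemma C.3 never visits a radius in $(\theta,\theta+\xi)$, so a fixed, sufficiently small smooth $f$ serves there. It remains to prove (C.2), which then gives (C.1) by the same counting argument.

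Suppose $\sum_t\phi_t^2\ge(\Delta+4\xi)^2/\log T$ along a subsequence. Since $\phi_t^2\le T^{-1/4}$, we can select an initial block of steps with square sum at least $(\Delta+3\xi)^2/\log T$, followed by a block $\mathcal I$ with square sum of order $1/\log T$. Choose orthonormal vectors $e_t$, $t\in\mathcal I$, perpendicular to the plane of $x^\star$ and $x_1$. Define

$$
L(x)=c\,\zeta_1(r(x))\sum_{t\in\mathcal I}\phi_t^2\,\zeta_2\big(\langle x,e_t\rangle/\phi_t\big).
$$

Here $\zeta_1$ and $\zeta_2$ are fixed smooth functions with values in $[0,1]$. The first is zero on $[0,\theta]$ and one on $[\theta+\xi/2,\pi]$. The second is zero near the origin and one outside $[-1/2,1/2]$.

The sum has bounded value, bounded gradient and a bounded diagonal Hessian, uniformly in $T$. For a small constant $c>0$, the loss is therefore admissible and has a $\beta$-Lipschitz gradient.

During the initial block, run the walk from Step 3 of Lemma C.3. The loss vanishes near its plane, so the oracle is unbiased. The walk reaches radius $\theta+\xi$ with probability at least $T^{-1/2+c'}$.

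On that event, let the oracle return $\pm e_t\tan\phi_t/s_t$, with a uniform sign, at each $t\in\mathcal I$. At all other steps after the initial block it returns zero. Each nonzero update in $\mathcal I$ sets the $e_t$ coordinate to $\mp\sin\phi_t$ and multiplies the other coordinates by $\cos\phi_t$.

Since $\prod_{t\in\mathcal I}\cos\phi_t\to1$, the radius stays above $\theta+\xi/2$, and every coordinate already set stays above $\phi_t/2$ in magnitude. The loss is thus locally constant at each iterate, so the oracle remains unbiased. The final loss on this event is $c\sum_{t\in\mathcal I}\phi_t^2\asymp1/\log T$.

The expected error is therefore at least a constant multiple of $T^{-1/2+c'}/\log T$. This contradicts $\mathcal E_T\le T^{-1/2+o(1)}$ and proves (C.2). ∎
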